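# Distilled Sensing: A Short Proof of Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the two recovery theorems of Haupt, Castro, and Nowak (2009) for *distilled sensing* (DS). The procedure, its energy allocation, the number of steps, and the recovery boundary are all unchanged. The proof rests on one observation: Chebyshev's bound on the probability of discarding a signal component is linear in the number of surviving locations, so the distillation steps can be analyzed through the mean of that number. No exponential concentration inequality or conditioning on earlier steps is needed. The argument also gives an explicit error bound that holds even for a single non-zero component.

## 1 INTRODUCTION

Let $\mu\in\mathbb{R}^n$ be a non-negative vector with few non-zero entries, observed as

$$X_i=\mu_i+Z_i,\qquad Z_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n. \tag{1}$$

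If there are $n^{1-\beta}$ non-zero entries, locating them by thresholding requires amplitudes of about $\sqrt{2\beta\log n}$. Haupt, Castro, and Nowak (2009) showed that the same sensing energy goes much further when it is spent over several steps, each of which discards the locations with negative observations. With a fixed number of steps, their DS procedure lowers the required amplitude by a factor exponential in that number. With order $\log\log n$ steps, it recovers signals whose amplitudes grow as slowly as an iterated logarithm.

The difficulty in analyzing DS is that the energy of each step is shared among the surviving locations. The noise level is therefore random, and the fate of a signal component depends on all the other components. The original proof tracks the surviving signal components with a Chernoff bound and the surviving null components with Hoeffding's inequality. It chains these estimates by conditioning, controls a product of retention fractions by a recursive argument, and finally invokes the non-adaptive recovery theorem. The journal version (Haupt et al., 2011) allows arbitrarily slowly diverging amplitudes, with a different number of steps and a different allocation. It treats the last step directly, but retains the two concentration lemmas, the conditioning, and the product estimate.

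Short analyses are known for related procedures in which every measurement has a precision fixed in advance, namely sequential thresholding (Malloy and Nowak, 2011; 2014) and simple distilled sensing (Castro, 2014). There the locations can be treated separately. Those results concern exact support recovery at larger amplitudes and do not imply the theorems for DS. We use two ideas that appear in the work of Malloy and Nowak: computing the expected number of survivors, which they use to check a budget, and following one signal component with a union bound over the steps.

What we add is that the expected number of survivors also controls the loss of signal components in DS, despite the dependence between locations. This reduces the analysis of distillation to a geometric series. To our knowledge, DS has not been analyzed in this way before.

Section 2 defines the error criteria and Section 3 describes DS. Section 4 states the theorems, and Section 5 compares the argument with the earlier ones. The Appendix contains the complete proofs.

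## 2 SPARSE RECOVERY BY NON-ADAPTIVE SENSING

Write $\mathcal S=\{i:\mu_i\neq0\}$ and $s=|\mathcal S|\ge 1$. Indices in $\mathcal S$ are *signal components*, and the others are *null components*. The false-discovery and non-discovery proportions of an estimate $\widehat{\mathcal S}$ are

$$\mathrm{FDP}=\frac{|\widehat{\mathcal S}\setminus\mathcal S|}{|\widehat{\mathcal S}|},\qquad \mathrm{NDP}=\frac{|\mathcal S\setminus\widehat{\mathcal S}|}{s},$$

with $0/0=0$. Coordinate-wise thresholding at level $\tau>0$ is the estimate

$$\widehat{\mathcal S}=\{i:X_i>\tau\}. \tag{2}$$

Suppose that $s=n^{1-\beta}$, rounded to an integer here and below, and that the amplitudes equal $\sqrt{2r\log n}$. Under (1), some threshold sends both proportions to zero in probability if $r>\beta$, and none does if $r<\beta$ (Haupt et al., 2011, Theorem II.3). We quote this only for comparison and do not use it in the proofs.

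## 3 DISTILLED SENSING

DS takes $k$ steps with positive energies $\mathcal E^{(1)},\dots,\mathcal E^{(k)}$. Their sum is at most $n$, the energy used in (1). Let $Z_i^{(j)}$, for $1\le i\le n$ and $1\le j\le k$, be independent $\mathcal N(0,1)$ variables.

**Algorithm 1** (Haupt et al., 2009). Start from $I^{(1)}=\{1,\dots,n\}$. For $j=1,\dots,k$, observe

$$X_i^{(j)}=\sqrt{\frac{\mathcal E^{(j)}}{|I^{(j)}|}}\;\mu_i+Z_i^{(j)},\qquad i\in I^{(j)}, \tag{3}$$

and set $I^{(j+1)}=\{i\in I^{(j)}:X_i^{(j)}>0\}$. Return $I^{(k)}$ and the observations of step $k$.

Applying (2) to this output gives the estimate studied from now on,

$$\widehat{\mathcal S}=\{i\in I^{(k)}:X_i^{(k)}>\tau\}.$$

## 4 MAIN RESULTS

Fix $0<\Delta<1$ and put $\rho=2-\Delta>1$. Both theorems use the original allocation, which has total energy $n$:

$$\mathcal E^{(j)}=\frac{\Delta n}{2}\Big(\frac\rho2\Big)^{j-1}\quad(j<k),\qquad\qquad \mathcal E^{(k)}=n\Big(\frac\rho2\Big)^{k-1}. \tag{4}$$

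The theorems are numbered as in Haupt et al. (2009). The first concerns a fixed number of steps.

**Theorem 4.1.** *Fix an integer $k\ge1$, $\beta\in(0,1)$, and $r>\beta/(2-\Delta)^{k-1}$. Let $\mu$ have $s=n^{1-\beta}$ signal components, each of amplitude at least $\alpha=\sqrt{2r\log n}$. Then $k$-step DS with allocation (4) and threshold $\tau=\sqrt{2\beta\log n}$ satisfies*

$$\mathbb E[\mathrm{FDP}+\mathrm{NDP}]\to0\quad\text{as }n\to\infty.$$

This implies the original conclusion. If $e_n$ denotes the expectation, then by Markov's inequality both proportions are at most $\sqrt{e_n}$ with probability at least $1-\sqrt{e_n}$.

In the second theorem the number of steps grows with $n$.

**Theorem 4.2.** *Fix $\beta\in(0,1)$. Let $\mu$ have $s$ signal components, where $1\le s\le\lceil n^{1-\beta}\rceil$, each of amplitude at least $\alpha>0$. Run DS with allocation (4) and*

$$k=1+\left\lceil\frac{\log\log n}{\log(2-\Delta)}\right\rceil,\qquad \tau=\sqrt{2\log n}.$$

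*Then, for all $n$ exceeding a number that depends only on $\beta$ and $\Delta$,*

$$\Pr(\mathrm{FDP}>0)\le\frac1{\sqrt{2\log n}},\qquad \mathbb E[\mathrm{NDP}]\le\frac1{\alpha^2}\left(\frac{8}{\Delta(1-\Delta)}+6\right).$$

*In particular, if $\alpha=\alpha(n)\to\infty$, both proportions tend to zero in mean, and hence in probability.*

The original theorem is the case in which $s=n^{1-\beta}$, the amplitudes are equal, and $\alpha(n)$ is monotone and exceeds some finite iterate of the logarithm.

## 5 DISCUSSION

Chebyshev's inequality is a crude bound on a Gaussian tail, but it is linear in the variance. In DS the variance at step $j$ is $|I^{(j)}|/\mathcal E^{(j)}$, so the bound can be averaged over the past using only $\mathbb E|I^{(j)}|$. We never have to show that the survivor counts behave well at all steps simultaneously, which removes the concentration lemmas and the conditioning. The losses are added across steps, which removes the product estimate and the iterated-logarithm hypothesis that came with it.

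Beyond the union bound, Theorem 4.2 uses only Markov's inequality and the standard Gaussian tail bound. Theorem 4.1 also uses the weak law of large numbers, once, to obtain the exact constant.

Following one component at a time requires no lower bound on $s$. Haupt et al. (2009, Section 6) announced an extension to very sparse signals with $s\to\infty$ and $\alpha s>c\log\log\log n$. Theorem 4.2 needs neither condition, and its threshold does not depend on $s$ or $\alpha$.

The method is not tied to (4). Section 6.3 applies it to the recovery theorem of the journal version. The method does not reproduce the exponentially small failure probabilities in the intermediate Theorem 7.3 of Haupt et al. (2009), which the recovery theorems do not require.

## 6 APPENDIX

Throughout, $\mu_i\ge\alpha>0$ for $i\in\mathcal S$. Let $F=|\widehat{\mathcal S}\setminus\mathcal S|$ be the number of false discoveries, and define the noise level at step $j$ by

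$$\sigma_j=\sqrt{|I^{(j)}|/\mathcal E^{(j)}}.$$

Since $\sigma_j$ is determined by the steps before $j$, it is independent of each $Z_i^{(j)}$. Let $Z$ denote an $\mathcal N(0,1)$ variable independent of $\sigma_k$. The two lemmas below hold for any allocation. The first concerns the null components.

**Lemma 6.1.** *The count $|I^{(j)}\setminus\mathcal S|$ is $\mathrm{Binomial}(n-s,\,2^{1-j})$, and $\mathbb E[F]\le n e^{-\tau^2/2}/\tau$.*

*Proof.* A null component $i$ lies in $I^{(j)}$ exactly when $Z_i^{(1)},\dots,Z_i^{(j-1)}$ are all positive. These events are independent over $i$ and have probability $2^{1-j}$. The component lies in $\widehat{\mathcal S}$ only if $Z_i^{(k)}>\tau$, which has probability at most $\int_\tau^\infty (x/\tau)e^{-x^2/2}\,dx=e^{-\tau^2/2}/\tau$. □

The second lemma concerns the signal components and is the main step.

**Lemma 6.2.** *The non-discovery proportion satisfies*

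$$\mathbb E[\mathrm{NDP}]\le\frac1{\alpha^2}\sum_{j<k}\mathbb E[\sigma_j^2]+\Pr\big(\sigma_k(\tau-Z)\ge\alpha\big). \tag{5}$$

*Proof.* Fix $i\in\mathcal S$. While $i\in I^{(j)}$, we have $\sigma_j>0$ and $X_i^{(j)}\ge\alpha/\sigma_j+Z_i^{(j)}$. So if $i\notin\widehat{\mathcal S}$, then either $-\sigma_jZ_i^{(j)}\ge\alpha$ for some $j<k$, or $\sigma_k(\tau-Z_i^{(k)})\ge\alpha$. By Markov's inequality for the square, and independence,

$$\Pr\big(-\sigma_jZ_i^{(j)}\ge\alpha\big)\le\frac{\mathbb E\big[(\sigma_jZ_i^{(j)})^2\big]}{\alpha^2}=\frac{\mathbb E[\sigma_j^2]}{\alpha^2}.$$

By the union bound, $\Pr(i\notin\widehat{\mathcal S})$ is at most the right side of (5). Average over $i\in\mathcal S$. □

We now insert the allocation. In both theorems $k=O(\log\log n)$, so $2^{k}$ is at most a fixed power of $\log n$ for large $n$. Hence $s\le 2^{1-k}n$ for large $n$, and Lemma 6.1 gives

$$\mathbb E|I^{(j)}|\le s+2^{1-j}n\le 2^{2-j}n,\qquad j\le k. \tag{6}$$

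Dividing by the energies (4) yields

$$\sum_{j<k}\mathbb E[\sigma_j^2]\le\frac4\Delta\sum_{j\ge1}\rho^{1-j}\le\frac{8}{\Delta(1-\Delta)},\qquad\quad \mathbb E[\sigma_k^2]\le2\rho^{1-k}. \tag{7}$$

### 6.1 PROOF OF THEOREM 4.1

By (7), the first term in (5) tends to zero. Since $k$ is fixed and $s/n\to0$, Lemma 6.1 and the weak law of large numbers give $|I^{(k)}|/n\to2^{1-k}$ in probability. Equivalently, $\sigma_k^2\to\rho^{1-k}$ in probability. Since $\tau/\alpha=\sqrt{\beta/r}$ and $\alpha\to\infty$,

$$\frac{\sigma_k(\tau-Z)}{\alpha}\longrightarrow\sqrt{\frac{\beta}{r\rho^{k-1}}}<1\quad\text{in probability}.$$

Thus the second term in (5) also tends to zero, and $\mathbb E[\mathrm{NDP}]\to0$.

If $\mathrm{NDP}\le1/2$, then $|\widehat{\mathcal S}|\ge s/2$ and $\mathrm{FDP}\le2F/s$. Otherwise $\mathrm{FDP}\le1<2\,\mathrm{NDP}$. By Lemma 6.1,

$$\mathbb E[\mathrm{FDP}]\le\frac{2n^{1-\beta}}{s\,\tau}+2\,\mathbb E[\mathrm{NDP}]\to0.\qquad\square$$

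### 6.2 PROOF OF THEOREM 4.2

Lemma 6.1 gives $\Pr(\mathrm{FDP}>0)\le\mathbb E[F]\le1/\tau$, which is the first bound. The choice of $k$ ensures $\rho^{k-1}\ge\log n$. Markov's inequality for the square and (7) then give, for large $n$,

$$\Pr\big(\sigma_k(\tau-Z)\ge\alpha\big)\le\frac{(1+\tau^2)\,\mathbb E[\sigma_k^2]}{\alpha^2}\le\frac{2(1+2\log n)}{\alpha^2\log n}\le\frac6{\alpha^2}.$$

Substituting this and (7) into (5) gives the second bound. The only requirements on $n$ are $n\ge3$ and $\lceil n^{1-\beta}\rceil\le2^{1-k}n$, and these involve only $\beta$ and $\Delta$. □

### 6.3 THE JOURNAL VERSION

This subsection is not needed for the theorems above. It shows that the same argument proves Theorem III.1(i) of Haupt et al. (2011).

In that theorem $s=n^{1-\beta}$, $\alpha\to\infty$, and $k=\lceil\log_2\log n\rceil+2$ for $n\ge 3$. Its hypotheses on the allocation give $\mathcal E^{(j)}\ge cn\delta^{j-1}$ for $j<k$ and $\mathcal E^{(k)}=c'n$, with constants $c,c'>0$ and $\delta>1/2$. The claim is that the FDP and NDP tend to zero in probability for the estimate

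$$\{i\in I^{(k)}:\sigma_kX_i^{(k)}>b\},\qquad b=\sqrt{2/c'}.$$

The proof of Lemma 6.2 applies, with the last term of (5) replaced by $\Pr(b-\sigma_kZ\ge\alpha)$. This term tends to zero because $\sigma_k^2\le1/c'$. Inequality (6) still holds and gives $\mathbb E[\sigma_j^2]\le(2/c)(2\delta)^{1-j}$ for $j<k$, which is summable. Hence $\mathbb E[\mathrm{NDP}]\to0$.

Put $m=n/(2\log n)$. By Lemma 6.1, $|I^{(k)}\setminus\mathcal S|$ has mean and variance at most $m$. Since $s\le m/2$ for large $n$, Chebyshev's inequality gives $\Pr(|I^{(k)}|>2m)\le4/m$. When $|I^{(k)}|\le2m$, a null component $i$ is reported only if

$$Z_i^{(k)}>b/\sigma_k=\sqrt{2n/|I^{(k)}|}\ge\sqrt{2\log n}.$$

By the Gaussian tail bound in the proof of Lemma 6.1 and the union bound, $\Pr(\mathrm{FDP}>0)\le4/m+1/\sqrt{2\log n}\to0$. □
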